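# Translating Recursive Aggregates between clingo and dlv without Auxiliary Atoms: Expressiveness and Succinctness

Claude

*Autonomous unpublished manuscript*

## Abstract

The solvers `clingo` and `dlv` give different meanings to recursive aggregates that involve negation. We ask whether a program written for one can be rewritten for the other without auxiliary atoms, and at what cost. For finite programs with variables and without arithmetic, this is impossible in both directions, and a single counting rule witnesses both failures. In contrast, every ground `dlv` program of size $n$ with polynomially bounded weights is strongly equivalent to a program of size $n^{O(\log n)}$ on which the two semantics agree. This bound is optimal among translations with a bounded number of distinct aggregate terms per rule. In the other direction, we characterize the ground `clingo` programs that have a strongly equivalent `dlv` program, and show that exponentially many rules can be necessary. All lower bounds are unconditional.

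## Introduction

Answer set programming (ASP) has two widely used semantics for aggregates. The solver `clingo` follows Ferraris (2011) and Gebser et al. (2015), and the solver `dlv` follows Faber, Pfeifer, and Leone (2011). In the absence of double negation, they agree on programs whose recursive aggregates are not negated and contain no negation (Harrison and Lifschitz 2019). Outside this class the same rule may have two meanings. Consider

```
h :- a(N), #count{X : q(X,Y), not r(X,Y)} >= N.            (1)
```

where `q(X,Y)` says that service `X` has a copy on server `Y`, and `r(X,Y)` says that this copy has failed. The rule derives `h` when at least `N` services are running. When checking the minimality of a candidate answer set, `clingo` evaluates `not r(X,Y)` once, in the candidate. Under `dlv` it is evaluated again in each subset. The difference becomes visible when other rules make `q` and `r` depend on `h`.

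Fandinno and Hansen (2025) placed both semantics in one logic and characterized when a `clingo` program is strongly equivalent to a `dlv` program. Their result tells us how to check a proposed translation between the solvers. It does not tell us whether one exists, that is, whether the two languages express the same things.

Earlier translations do not settle this question. Truszczyński (2010) and Bartholomew, Lee, and Meng (2011) relate the two approaches using general formulas, which lie outside the rule language of the solvers. The polynomial rewriting of recursive aggregates by Alviano, Faber, and Gebser (2015) adds auxiliary atoms, so it preserves answer sets only after these atoms are hidden.

In this paper, we answer the question for translations that preserve answer sets exactly.

1. **From `dlv` to `clingo`, ground programs have quasi-polynomial translations.** For polynomially bounded weights, negation can be removed from all aggregates at size $n^{O(\log n)}$ (Theorem 1). Size $n^{\Omega(\log n)}$ is necessary if each rule of the translation has a bounded number of distinct aggregate terms, as in the groundings of any fixed program (Theorem 2).
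2. **From `clingo` to `dlv`, the cost is exponential.** A closure condition characterizes the ground programs that can be translated (Proposition 3). Some of them need exponentially many rules, with no restriction on rule bodies (Theorem 4).
3. **With variables, the languages are incomparable.** Neither meaning of rule (1) can be expressed by a finite arithmetic-free program for the other solver, although all its groundings can be translated both ways (Theorem 5).
4. **The cost can be read off the syntax** for rules that put a lower bound on a count over a safe, comparison-free conjunction without repeated predicates or double negation. Here too the translations have boundedly many aggregate terms per rule (Theorem 6).

The negative results in items 1–3 hold, after adding a few fixed rules to (1), even if the translation only has to be correct when *facts* are added.

The tools come from circuit and communication complexity. The upper bound follows the idea of Toda (1991) and Beigel and Tarui (1994), using the small-bias construction of Alon et al. (1992). The matching lower bound follows Razborov and Wigderson (1993) and Viola (2007) in combining a random restriction with the method of Babai, Nisan, and Szegedy (1992). Our restriction simplifies the conditions of all `clingo` aggregates while preserving the `dlv` reading of (1).

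## Preliminaries

**Syntax.** We use the language of Fandinno and Hansen (2025), extended with disjunctive heads and with aggregates that have several elements. *Terms* are numerals, symbolic constants, variables, $\mathit{inf}$ and $\mathit{sup}$. Ground terms are totally ordered: first $\mathit{inf}$, then the numerals in their usual order, then the symbolic constants, and last $\mathit{sup}$. We identify numerals with integers.

A *basic literal* is an atom or a comparison, preceded by at most two occurrences of *not*. An *element* has the form $t_1,\dots,t_k : l_1,\dots,l_m$. It consists of a tuple of terms and a *condition*, which is a conjunction of basic literals. An *aggregate term* is $\#\mathrm{op}\{E_1;\dots;E_j\}$, where op is `count` or `sum` and the $E_i$ are elements. An *aggregate atom* is $T\prec u$, where $T$ is an aggregate term, $u$ is a term, and $\prec$ is one of $=,\ne,<,>,\le,\ge$. An *aggregate literal* is an aggregate atom preceded by at most two occurrences of *not*.

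The head of a *rule* is a possibly empty disjunction of atoms, and its body is a conjunction of basic and aggregate literals. A *program* is a set of rules. A variable is *global* in a rule if it occurs outside the aggregate terms, and *local* otherwise. An *instance* of a rule replaces its global variables by ground terms.

The *weight* of a ground tuple is its first member if that is a numeral, and $0$ otherwise. The operation `count` returns the cardinality of a set of tuples, or $\mathit{sup}$ if the set is infinite. The operation `sum` returns the total weight, or $0$ if infinitely many tuples have non-zero weight.

By a *ground program* we mean a finite program without variables. Its *size* is its length with numerals written in binary. Its *width* is the largest number of distinct aggregate terms in one rule; a term used with several guards $u$ counts once. For a finite program $\Pi$, the ground program $\Pi[n]$ is obtained by letting all variables range over $0,\dots,n$. Global variables produce copies of rules and local variables produce copies of elements, so the width of $\Pi[n]$ is bounded independently of $n$. We write $\log$ for the logarithm to base 2.

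**The two semantics.** An *interpretation* is a set of ground atoms. A *pair* $\langle H,I\rangle$ consists of interpretations $H\subseteq I$. A ground atom *holds* in the pair if it belongs to $H$. Any other ground basic literal holds in the pair if it is classically true in $I$.

Let $T$ be an aggregate term of a rule instance. Collect the tuples of all ground instances of its elements whose conditions hold in $\langle H,I\rangle$, and apply the operation of $T$ to this set. We denote the result by $T(H,I)$. Classical satisfaction in $I$, written $\models$, uses the value $T(I)=T(I,I)$. A *model* of a program is an interpretation that satisfies all instances of its rules.

The body $B$ of a rule instance is

- *cli-active* in $\langle H,I\rangle$ if $I\models B$, every conjunct of $B$ that is an atom belongs to $H$, and $T(H,I)\prec u$ for every conjunct of the form $T\prec u$;
- *dlv-active* in $\langle H,I\rangle$ if $I\models B$ and $H\models B$.

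Let $x\in\{\mathit{cli},\mathit{dlv}\}$. A pair *$x$-violates* an instance if the body is $x$-active and no head atom belongs to $H$. It is an *$x$-model* of $\Pi$ if $I\models\Pi$ and it $x$-violates no instance of a rule of $\Pi$. A model $I$ of $\Pi$ is an *$x$-answer set* if there is no $x$-model $\langle H,I\rangle$ with $H\subsetneq I$. For the language of Fandinno and Hansen, the $x$-models are their agg-ht-models, described by the atoms they satisfy.

A program is *neutral* if it has no double negation and no negation in front of or inside an aggregate. The cli-models and dlv-models of a neutral program coincide. Indeed, $T(H,I)=T(H)$ for its aggregate terms, and a negated atom that is true in $I$ is true in $H$.

**Translations.** Let $x$ and $y$ be the two semantics, in either order.

**Definition 1.** A program $\Pi'$ is a *strong translation* of $\Pi$ from $x$ to $y$ if the $x$-answer sets of $\Pi\cup\Delta$ are the $y$-answer sets of $\Pi'\cup\Delta$, for every program $\Delta$ whose cli-models and dlv-models coincide. It is a *uniform translation* if this holds for every finite set $\Delta$ of ground facts.

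The first notion is the cross-semantics equivalence of Fandinno and Hansen (2025). The second adapts uniform equivalence (Eiter and Fink 2003). Every strong translation is uniform.

## From dlv to clingo

Some negations are easy to remove. Under `dlv`, the number of `X` with `q(X), not r(X)` is the number with `q(X)` minus the number with `q(X), r(X)`. This fails for rule (1), because one service may have both running and failed copies. Inclusion–exclusion over the servers repairs it at exponential cost. The next result shows that a much smaller cost suffices for all aggregates.

**Theorem 1.** *Let $\Pi$ be a ground program of size at most $n$ whose weights have absolute value at most $n$. There is a neutral ground program $\Pi'$ of size $n^{O(\log n)}$ with the same dlv-models as $\Pi$. It has no new atoms, no more rules and no greater width than $\Pi$. In particular, $\Pi'$ is a strong translation of $\Pi$ from dlv to cli.*

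*Proof sketch.* Whether a tuple has a true condition can be estimated by averaging polynomially many parities of its conditions. The estimate is accurate enough to recover the value of the aggregate by rounding. Modulo a suitable power of two, the sum of the parities is a polynomial of logarithmic degree, and one negation-free `sum` evaluates it. ∎

Thus the fragment on which the solvers were known to agree already expresses every ground `dlv` program.

For the lower bound, let $\Pi_1$ consist of rule (1) and the neutral rules

```
h :- b(K), #count{X,Y : q(X,Y)} > K.
h :- c(L), #count{X,Y : r(X,Y)} > L.
q(X,Y) :- h, d(X), d(Y).
r(X,Y) :- h, d(X), d(Y).
q(X,0) :- h, d(X).
```

These rules use saturation (Eiter and Gottlob 1995) to make the behavior of (1) observable by adding facts alone.

**Theorem 2.** *For all sufficiently large $n$, every ground program of width at most $\sqrt n$ that is a uniform translation of $\Pi_1[n^2]$ from dlv to cli has size at least $n^{(\log n)/40}$.*

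*Proof sketch.* Once $I$ is fixed, the conditions of a `clingo` aggregate are monotone in $H$. A random restriction in which failed copies are much more frequent than running ones makes every such aggregate a polynomial of low degree. It leaves (1) as a threshold of longer disjunctions. A few low-degree tests can certify this threshold on only an exponentially small fraction of the inputs that meet it exactly. ∎

The translation in Theorem 2 need not be neutral. It may use disjunction, double negation, conditions of any length and exponentially large weights. Since $\Pi_1[n^2]$ has polynomial size, Theorems 1 and 2 match for bounded width, up to the constant in the exponent.

## From clingo to dlv

In this direction there is a familiar obstacle. The rule `p :- not not p` has two `clingo` answer sets, one contained in the other, and this cannot happen under `dlv`. The following condition describes the obstacle exactly.

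**Proposition 3.** *For a ground program $\Pi$ with $m$ atoms, the following are equivalent:*

- *$\Pi$ has a strong translation from cli to dlv;*
- *$\langle H,I\rangle$ is a cli-model of $\Pi$ whenever $H\subseteq I$ are both models of $\Pi$.*

*In that case there is a neutral ground strong translation with at most $3^m$ rules, each of polynomial size, and width at most one.*

Every grounding of rule (1) meets this condition, because its aggregate term satisfies $T(H,I)\le T(H)$. The exponential bound is nevertheless unavoidable. Let $\Pi_2$ consist of rule (1) and the neutral rules

```
h :- a(N), #count{X,Y : q(X,Y)} > N.
h :- r(X,0).
h :- s(X).
q(X,0) :- h, d(X).
r(X,0) :- h, d(X), not s(X).
s(X)   :- h, d(X), not r(X,0).
```

Let $\Pi_2^n$ be obtained by replacing `Y` by $0$ and grounding over $0,\dots,n$. It has $O(n)$ atoms and polynomial size.

**Theorem 4.** *For even $n\ge2$, the program $\Pi_2^n$ has a strong translation from cli to dlv. Every ground uniform translation of it from cli to dlv has at least $\binom{n}{n/2}$ rules.*

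*Proof sketch.* A `dlv` body tests $H$ and $I$ separately. Under `clingo`, rule (1) can test whether a set stored in $H$ equals a set stored in $I$. The fooling-set argument for equality (Kushilevitz and Nisan 1997) then applies. ∎

The proof never inspects the bodies of the translation, so it remains valid if `dlv` is given arbitrary further aggregate operations.

## Programs with Variables

**Theorem 5.** *No finite program is a uniform translation of $\Pi_1$ from dlv to cli, and no finite program is a uniform translation of $\Pi_2$ from cli to dlv. Consequently, rule (1) has no finite strong translation in either direction.*

The programs $\Pi_1$ and $\Pi_2$ belong to the original language of Fandinno and Hansen. The excluded translations may use our extensions and need not be safe.

We now identify the feature of (1) responsible for each lower bound. An element $X_1,\dots,X_k:l_1,\dots,l_m$, where $X_1,\dots,X_k$ are variables and $k\ge1$, is *simple* if

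- each $l_i$ is an atom, possibly preceded by one *not*;
- no predicate symbol occurs twice, and `h` does not occur;
- every variable occurs in a non-negated atom.

The variables $X_1,\dots,X_k$ are *counted*. Two variables are *adjacent* if they occur in a common literal. A variable is *linked* if its connected component contains a counted variable.

Fix a simple element $E$ and a width bound $w\ge1$. Consider the groundings over $0,\dots,n$ of the rules

```
h :- #count{E} >= N.                                       (2)
```

where $N$ is a numeral with $0\le N\le(n+1)^k$. The *cost* of $E$ from $x$ to $y$ is the maximum, over $N$, of the least size of a ground strong translation of width at most $w$.

**Theorem 6.** *Let $E$ be a simple element and let $w\ge1$ be fixed.*

- *From dlv to cli, the cost of $E$ is $n^{\Theta(\log n)}$ if some negated atom contains a variable that is linked but not counted. Otherwise it is $n^{O(1)}$.*
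- *From cli to dlv, the cost of $E$ is $2^{n^{\Theta(1)}}$ if some negated atom contains a linked variable. Otherwise it is $n^{O(1)}$.*

The following elements illustrate the three possible combinations.

| Element | dlv to cli | cli to dlv |
|---|---|---|
| `X : p(X), q(Y), not r(Y)` | polynomial | polynomial |
| `X : q(X), not r(X)` | polynomial | exponential |
| `X : q(X,Y), not r(Y)` | $n^{\Theta(\log n)}$ | exponential |

## Discussion and Conclusions

Without auxiliary atoms, the two treatments of negation in aggregates differ in expressive power. On ground programs, `dlv` is exactly as expressive as the neutral fragment, and `clingo` is strictly more expressive. On finite programs with variables, neither language contains the other. A verification tool based on the work of Fandinno and Hansen therefore cannot handle one solver by first rewriting its programs into strongly equivalent programs for the other.

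Two questions remain open. First, we do not know whether Theorem 2 holds without a bound on width. Second, Theorem 5 concerns a language without arithmetic. Theorems 2 and 4 apply however the ground translation was produced, but they do not exclude a finite program with arithmetic whose groundings are superpolynomially large.

## Proof of Results

### Some Results on Translations

The first lemma adapts arguments of Lifschitz, Pearce, and Valverde (2001) and Eiter and Fink (2003). Its translations are from $x$ to $y$.

**Lemma 7.**

*(a) If the $x$-models of $\Pi$ are the $y$-models of $\Pi'$, then $\Pi'$ is a strong translation of $\Pi$.*

*(b) A uniform translation of $\Pi$ has the same finite models as $\Pi$.*

*(c) Let $I$ be a finite model of $\Pi$ and let $H\subsetneq I$. Suppose that either $\Pi'$ is a strong translation of $\Pi$, or it is a uniform translation and $\Pi$ has no $x$-model $\langle F,I\rangle$ with $H\subsetneq F\subsetneq I$. Then $\langle H,I\rangle$ is an $x$-model of $\Pi$ iff it is a $y$-model of $\Pi'$.*

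*Proof.* (a) The $x$-models of $\Pi\cup\Delta$ are the $y$-models of $\Pi'\cup\Delta$, and they determine the answer sets.

(b) View $F\subseteq I$ as a set of facts. Under either semantics, $I$ is an answer set of a program extended by $F$ iff $I$ is a model of the program and the program has no model pair $\langle G,I\rangle$ with $F\subseteq G\subsetneq I$. Take $F=I$.

(c) In the uniform case, apply the same observation to each $F$ with $H\subsetneq F\subsetneq I$. It shows that $\Pi'$ has no $y$-model $\langle F,I\rangle$ of this kind either. Applying it to $F=H$ now gives the claim.

In the strong case, let $\Delta$ consist of the facts $H$ and all rules $a \leftarrow b$ with $a,b\in I\setminus H$. A pair $\langle F,I\rangle$ satisfies $\Delta$ iff $F\in\{H,I\}$. So $I$ is an answer set of either extended program iff $\langle H,I\rangle$ fails to satisfy that program. ∎

### Proofs of Section From dlv to clingo

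A *test* is a $0/1$-valued function of an interpretation $X$, given by a finite set $\mathcal C$ of conjunctions of ground atoms and a finite set $D$ of ground atoms. Its value is $1$ iff $X$ satisfies some member of $\mathcal C$ and contains no member of $D$.

**Lemma 8.** *Let $\varphi_1,\dots,\varphi_p$ be tests and let $a_1,\dots,a_p$ be positive integers. There is a negation-free ground aggregate term $U$, of size polynomial in the description of these data, with $U(X)=\sum_j a_j\varphi_j(X)$. If $T(X)$ is a function of $U(X)$, then every ground aggregate literal with term $T$ is classically equivalent to a conjunction of at most $1+\sum_ja_j$ atoms $U\ne v$.*

*Proof.* Let $U$ be a `sum` with the following elements for each test $\varphi_j=(\mathcal C,D)$:

- $a_j,j:C$, for each $C\in\mathcal C$;
- $-a_j,j:C,b$, for each $C\in\mathcal C$ and $b\in D$.

The two tuples together contribute $a_j\varphi_j(X)$. For the second claim, exclude each value $v\in\{0,\dots,\sum_ja_j\}$ that $U$ takes on an interpretation falsifying the literal. ∎

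**Proof of Theorem 1.** We may assume $n\ge2$. Let $T$ be an aggregate term of $\Pi$ with elements numbered $1,\dots,m$, where $m\le n$. Let $c_j\in\{0,1\}$ be the truth value in $X$ of the $j$-th condition. For each distinct tuple $t$ of $T$, let $J_t$ be the set of elements with that tuple. Let $w_t$ be the weight of $t$ if the operation is `sum`, and $1$ if it is `count`. Then
$$T(X)=\sum_t w_t\max_{j\in J_t}c_j,\qquad \sum_t|w_t|\le n^2 .$$

Choose a field of characteristic two with $\nu$ elements, where $4n^3\le\nu<8n^3$. For field elements $\alpha,\beta$, let $b_j(\alpha,\beta)\in\{0,1\}$ be the trace of $\alpha^j\beta$. Define the integer
$$V_t=\sum_{\alpha,\beta}\Big(1-\prod_{j\in J_t}\big(1-2\,b_j(\alpha,\beta)\,c_j\big)\Big).$$
The product equals $(-1)^{\mathrm{Tr}(\beta\,p_t(\alpha))}$, where $p_t(\alpha)=\sum_{j\in J_t}c_j\alpha^j$. Its sum over $\beta$ is $\nu$ if $p_t(\alpha)=0$, and $0$ otherwise.

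Hence $V_t=0$ if $c_j=0$ for all $j\in J_t$. Otherwise $p_t$ has at most $n$ roots, and $\nu^2-n\nu\le V_t\le\nu^2$. For $V=\sum_tw_tV_t$ we get
$$|V/\nu^2-T(X)|\le n^3/\nu\le 1/4,\qquad |V|\le n^2\nu^2 .$$
Let $\ell$ be least with $2^\ell>2n^2\nu^2$, so that $\ell=O(\log n)$. The residue of $V$ modulo $2^\ell$ determines $V$, and therefore determines $T(X)$.

Expand $V$ as a multilinear polynomial in the $c_j$. It has no constant term, and the coefficient of $c_K=\prod_{j\in K}c_j$ is divisible by $2^{|K|}$. Thus
$$V\equiv\sum_{1\le|K|<\ell}a_Kc_K \pmod{2^\ell}$$
for some integers $0\le a_K<2^\ell$ that do not depend on $X$.

This sum has at most $n^\ell$ summands. Each $c_K$ is the truth value of a conjunction of ground basic literals. After evaluating comparisons and deleting double negations, it is either identically zero or a test. By Lemma 8, each literal with term $T$ is classically equivalent to a conjunction of atoms $U\ne v$ of total size $n^{O(\log n)}$, where the negation-free term $U$ depends only on $T$.

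Make these replacements throughout $\Pi$ and delete the remaining double negations. The result is neutral and obeys the stated bounds. Every body keeps its classical truth value in every interpretation, so the dlv-models are unchanged. By neutrality they are also the cli-models of the result, and Lemma 7(a) applies. ∎

We turn to the lower bound. Let $Z_n=\{0,1,2\}^{n\times n}$, and let $f(z)$ be the number of rows of $z\in Z_n$ that contain a $1$. The entries $0,1,2$ will stand for absent, running and failed copies.

A *monomial* is a conjunction of conditions $z_e\ge1$ or $z_e\ge2$ on distinct positions $e$. A *DNF* is a disjunction of monomials, viewed as a $0/1$-valued function. A *form* is an integer linear combination of DNFs. A *cell* is a subset of $Z_n$ defined by a conjunction of conditions $P(z)\in J$, where $P$ is a form and $J$ is a non-empty finite interval of integers.

An *$(S,s)$-cover* of a subset of $Z_n$ represents it as the union of at most $S^s$ cells, such that

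- each cell has at most $s$ conditions;
- each interval has at most $2^S$ members;
- the distinct DNFs used in the whole cover have at most $S$ monomials in total.

In the next two lemmas, $k=\lfloor(\log n)/8\rfloor$. The first is a switching lemma, proved by the encoding argument of Razborov (1995).

**Lemma 9.** *Let $n$ be sufficiently large, and consider a family of DNFs with at most $n^{k/4}$ monomials in total. We can select $k$ positions in each row, and fix every other position to $0$ or $2$, so that each DNF becomes a sum of functions that each depend on fewer than $k$ selected positions.*

*Proof.* Let $t=n^{-1/3}$. Choose a partial assignment $\rho$ at random. Independently, each position is unassigned with probability $t^2$, is $2$ with probability $t$, and is $0$ otherwise.

A monomial with more than $k$ positions escapes being falsified by $\rho$ with probability at most $(2t)^k$. Delete all such monomials for the moment.

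For each resulting DNF, fix an order on its monomials and define a decision tree on the unassigned positions. Take the first monomial not falsified by $\rho$ and the answers received so far. If there is none, output $0$. If all its positions have values, output $1$. Otherwise query all its remaining positions, with possible answers $0,1,2$, and repeat. This tree computes the restricted DNF.

We claim that the tree has depth at least $k$ with probability at most $(6kt)^k$. For each such $\rho$, fix a path with at least $k$ queries and consider its first $k$ queries. They fall into consecutive groups, one for each monomial visited. Let $\rho'$ extend $\rho$ by assigning $2$ to these $k$ positions. For each query, record its index within its monomial, its answer, and whether it ends its group. There are at most $(6k)^k$ records.

The assignment $\rho$ can be recovered from $\rho'$ and the record. Every monomial falsified by $\rho$ is falsified by $\rho'$, and the value $2$ meets every condition. So the first monomial not falsified by $\rho'$ is the first one visited on the path. The record identifies the first group and its answers. Replace the $2$'s in this group by the answers. The same reasoning then identifies the second monomial, and so on, until all $k$ positions are known. Since $\Pr[\rho]=t^k\Pr[\rho']$, the claim follows.

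The probability that some deleted monomial is not falsified, or that some tree has depth at least $k$, is therefore at most
$$n^{k/4}\big((2t)^k+(6kt)^k\big)\le 2\,(6k\,n^{-1/12})^k=o(1).$$
Each row has $n^{1/3}$ unassigned positions in expectation. By the Chernoff bound, all rows have at least $k$ of them with probability $1-o(1)$.

Fix a $\rho$ with all these properties. Select $k$ unassigned positions in each row and set the others to $0$. Each DNF is then the sum of the indicator functions of the accepting paths of its tree. ∎

**Lemma 10.** *For every sufficiently large $n$ there is an $N\in\{0,\dots,n\}$ such that $\{z\in Z_n: f(z)\ge N\}$ has no $(S,s)$-cover with $S\le n^{(\log n)/33}$ and $s\le2\sqrt n$.*

*Proof.* Let $N$ be a most likely value of the binomial distribution with parameters $n$ and $1-2^{-k}$. Suppose that such a cover exists. For large $n$ we have $S\le n^{k/4}$, so Lemma 9 applies to its DNFs.

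Give the selected positions independent uniform values in $\{0,1\}$. For $1\le j\le k$, let $x_j\in\{0,1\}^n$ list the values of the $j$-th selected position of each row. No fixed position has value $1$, so
$$f=\sum_{i=1}^n\Big(1-\prod_{j=1}^k(1-x_{j,i})\Big),\qquad \Pr[f=N]\ge\frac1{n+1}.$$
A function of fewer than $k$ positions is independent of some $x_j$. Hence each form in the cover can be written as $P_1+\dots+P_k$, with $P_j$ independent of $x_j$.

*Step 1: correlation with forms.* We use the following inequality, obtained by $k$ applications of Cauchy–Schwarz (Babai, Nisan, and Szegedy 1992; see Viola and Wigderson 2008 for complex-valued functions). If $|u_j|\le1$ and $u_j$ does not depend on $x_j$, then for every complex-valued $\phi$,
$$\big|\mathbb E[\phi\,u_1\cdots u_k]\big|^{2^k}\le\mathbb E_{x^0,x^1}\prod_{\omega\in\{0,1\}^k}\mathrm{conj}^{|\omega|}\phi(x_1^{\omega_1},\dots,x_k^{\omega_k}).$$
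Here $x^0$ and $x^1$ are independent copies of $(x_1,\dots,x_k)$, and conj is complex conjugation.

Take $\phi=e^{\mathrm i\theta f}$. In the alternating sum of the values of $f$, row $i$ contributes $-\prod_j(x^1_{j,i}-x^0_{j,i})$. This equals $1$ and $-1$ with probability $2^{-k-1}$ each, and is $0$ otherwise. The rows are independent, so the right-hand side is $(1-2^{-k}(1-\cos\theta))^n$.

Put $\lambda=n/4^k\ge n^{3/4}$ and $y=|1-e^{\mathrm i\theta}|$, so that $y^2=2(1-\cos\theta)$. For every real linear combination $P$ of forms in the cover, taking $u_j=e^{\mathrm iP_j}$ gives
$$\big|\mathbb E[e^{\mathrm i\theta f}e^{\mathrm iP}]\big|\le e^{-\lambda y^2/2}.\tag{3}$$

*Step 2: correlation with cells.* For an interval $J$, let $D_J(\alpha)=\sum_{a\in J}e^{-\mathrm i\alpha a}$. The indicator of $J$ at an integer $v$ is
$$\frac1{2\pi}\int_{-\pi}^{\pi}D_J(\alpha)e^{\mathrm i\alpha v}\,d\alpha .$$
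Since $|D_J(\alpha)|\le\min(|J|,\pi/|\alpha|)$, the mean of $|D_J|$ is at most $1+\ln|J|\le1+S$.

Let $W$ be a cell of the cover and let $g(a)=\Pr[z\in W\text{ and }f=a]$. Expanding each condition of $W$ in this way and using (3), we obtain
$$\Big|\sum_ag(a)e^{\mathrm i\theta a}\Big|\le(1+S)^se^{-\lambda y^2/2}.\tag{4}$$

*Step 3: each cell contains few points with $f=N$.* The cell lies within $\{f\ge N\}$, so $g(a)=0$ for $a<N$. Let $r=\lfloor\lambda\rfloor$. Then $g(N)$ is the coefficient of $e^{\mathrm i\theta N}$ in
$$(1-e^{\mathrm i\theta})^r\sum_ag(a)e^{\mathrm i\theta a}.$$
A coefficient of a trigonometric polynomial is bounded by the maximum modulus of the polynomial. By (4),
$$g(N)\le(1+S)^s\max_{y\ge0}\,(y^2e^{-y^2})^{r/2}=(1+S)^se^{-r/2}.$$
Summing over the cells gives
$$\frac1{n+1}\le S^s(1+S)^se^{-r/2}\le\exp\big(O(\sqrt n\log^2n)-n^{3/4}/2\big),$$
which is false for large $n$. ∎

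An *encoding* consists of a finite interpretation $I$ and subsets $H_z\subseteq I$, for $z\in Z_n$, with the following property. For every atom $A$, the statement $A\in H_z$ is either independent of $z$ or equivalent to one condition $z_e\ge1$ or $z_e\ge2$.

**Lemma 11.** *Fix an encoding.*

*(a) For a ground aggregate term $T$, the function $z\mapsto T(H_z,I)$ is a form that uses at most one monomial for each element of $T$.*

*(b) Let $\Pi'$ be a ground program of size $\sigma$ and width at most $w$. The set of $z$ for which $\langle H_z,I\rangle$ cli-violates a rule of $\Pi'$ is a union of at most $\sigma(\sigma+1)^w$ cells. Each has at most $w+1$ conditions, with intervals inside $[-2^\sigma,2^\sigma]$. Their DNFs have at most $\sigma$ monomials in total.*

*Proof.* (a) Negated literals are evaluated in the fixed interpretation $I$. So each condition is either always false or equivalent to a monomial, and the presence of each tuple is a DNF.

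(b) Only rules whose bodies are true in $I$ matter. For such a rule, consider the number of positive body atoms in $H_z$ minus the number of head atoms in $H_z$. This is a form, and a violation requires it to equal the number of positive body atoms.

The only other requirements are the non-negated aggregate atoms. Those with a common term restrict its value to an interval with at most $\sigma$ points removed, hence to a union of at most $\sigma+1$ intervals. All values lie in $[-2^\sigma,2^\sigma]$. Choosing one interval for each term gives the cells. ∎

**Proof of Theorem 2.** Take $N$ from Lemma 10. For $0\le K,L\le n^2$, define an encoding as follows, with $i$ and $j$ ranging over $1,\dots,n$:
$$\begin{aligned}
G&=\{\mathtt a(N),\mathtt b(K),\mathtt c(L)\}\cup\{\mathtt d(i)\},\\
I&=G\cup\{\mathtt h\}\cup\{\mathtt q(i,0),\mathtt q(i,j),\mathtt r(i,j)\},\\
H_z&=G\cup\{\mathtt q(i,j):z_{ij}\ge1\}\cup\{\mathtt r(i,j):z_{ij}=2\}.
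\end{aligned}$$
The interpretation $I$ is a model of $\Pi_1$. On pairs with second component $I$, the programs $\Pi_1$ and $\Pi_1[n^2]$ have the same dlv-models.

Say that $z$ *matches* $(K,L)$ if it has exactly $K$ non-zero entries and exactly $L$ entries equal to $2$. Let $z$ match $(K,L)$, and let $\langle F,I\rangle$ be a dlv-model of $\Pi_1$ with $H_z\subsetneq F$. Then $F$ contains `h`, or more than $K$ `q`-atoms, or more than $L$ `r`-atoms. In the last two cases the counting rules force `h` into $F$. The last three rules then give $F=I$. So the hypothesis of Lemma 7(c) holds.

The pair $\langle H_z,I\rangle$ can dlv-violate only rule (1). The aggregate of this rule has value $n$ in $I$ and $f(z)$ in $H_z$. Thus the pair is a dlv-model of $\Pi_1$ iff $f(z)<N$.

Let $\Pi'$ be a uniform translation of either $\Pi_1$ or $\Pi_1[n^2]$. By Lemma 7(b,c),
$$\{f\ge N\}=\bigcup_{K,L}\{z: z\text{ matches }(K,L)\text{ and }\langle H_z,I\rangle\text{ cli-violates an instance of }\Pi'\}.\tag{5}$$
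Matching is expressed by two conditions on forms.

Suppose $\Pi'$ is ground, of size $\sigma$ and width $w\le\sqrt n$. Lemma 11 turns (5) into an $(S,w+3)$-cover with $S=O(n^4\sigma)$. If $\sigma<n^{(\log n)/40}$, this contradicts Lemma 10 for large $n$. ∎

### Proofs of Section From clingo to dlv

**Proof of Proposition 3.** Atoms that do not occur in $\Pi$ are irrelevant to the second condition, so we consider subsets of the atoms of $\Pi$.

Let $\Pi'$ be a strong translation and let $H\subsetneq I$ be models of $\Pi$. By Lemma 7(b), both are models of $\Pi'$. Hence $\langle H,I\rangle$ is a dlv-model of $\Pi'$. By Lemma 7(c), it is a cli-model of $\Pi$. The case $H=I$ is immediate.

For the converse we exclude countermodels one at a time, in the manner of Cabalar and Ferraris (2007). For $H\subseteq I$, let $B_{H,I}$ be the neutral body consisting of

- the atoms of $H$;
- the literals *not* $b$, for the atoms $b$ of $\Pi$ outside $I$;
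- the atoms $T\ne v$ for $0<v<|I\setminus H|$, where $T$ counts the true atoms of $I\setminus H$.

This body is true exactly in $H$ and in $I$.

For each $I$ that is not a model of $\Pi$, include the constraint with body $B_{I,I}$. For each model $I$ and each pair $\langle H,I\rangle$ that is not a cli-model, include a rule with body $B_{H,I}$ whose head is an atom of $I\setminus H$.

Under dlv, a rule of the second kind excludes exactly $\langle H,I\rangle$ and the pairs whose second component is $H$. By assumption $H$ is not a model of $\Pi$, so none of these pairs is a cli-model of $\Pi$. The constraints exclude exactly the pairs whose second component is not a model. Thus the dlv-models of the new program are the cli-models of $\Pi$, and Lemma 7(a) applies. There is at most one rule for each of the $3^m$ pairs. ∎

**Lemma 12.** *Let $H_A$ and $I_A$ be interpretations indexed by a set $\mathcal A$, with $H_A\subseteq I_B$ for all $A,B\in\mathcal A$. Suppose that every $I_B$ is a model of the ground program $\Pi'$, and that $\langle H_A,I_B\rangle$ is a dlv-model of $\Pi'$ iff $A\ne B$. Then $\Pi'$ has at least $|\mathcal A|$ rules.*

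*Proof.* Each pair $\langle H_A,I_A\rangle$ dlv-violates some rule. Suppose that one rule serves for both $A$ and $B$. Its body is true in $H_A$ and in $I_B$, and its head is false in $H_A$. So $\langle H_A,I_B\rangle$ violates it, and $A=B$. ∎

**Proof of Theorem 4.** The condition of Proposition 3 holds for every neutral rule. It also holds for the ground rules obtained from (1): if such a body is cli-active in $\langle H,I\rangle$, it is true in $H$, because $T(H,I)\le T(H)$. Hence a strong translation exists.

For subsets $A,B$ of $\{1,\dots,n\}$ of cardinality $n/2$, with $i$ ranging over $1,\dots,n$, let
$$\begin{aligned}
H_A&=\{\mathtt a(n/2)\}\cup\{\mathtt d(i)\}\cup\{\mathtt q(i,0):i\in A\},\\
I_B&=\{\mathtt a(n/2),\mathtt h\}\cup\{\mathtt d(i),\mathtt q(i,0)\}\cup\{\mathtt s(i):i\in B\}\cup\{\mathtt r(i,0):i\notin B\}.
\end{aligned}$$
Then $H_A\subsetneq I_B$, and $I_B$ is a model of $\Pi_2$. On pairs with second component $I_B$, the programs $\Pi_2$ and $\Pi_2^n$ have the same cli-models.

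Let $\langle F,I_B\rangle$ be a cli-model with $H_A\subsetneq F$. Either $\mathtt h\in F$ directly, or one of the first three neutral rules forces this. The last three rules then give $F=I_B$. So the hypothesis of Lemma 7(c) holds.

The pair $\langle H_A,I_B\rangle$ can cli-violate only rule (1). The aggregate term of this rule has $T(I_B)=n/2$ and $T(H_A,I_B)=|A\cap B|$. So the pair is a cli-model iff $A\ne B$.

Let $\Pi'$ be a uniform translation of either $\Pi_2$ or $\Pi_2^n$. By Lemma 7(b,c),
$$I_B\models\Pi',\quad\text{and}\quad\langle H_A,I_B\rangle\text{ is a dlv-model of }\Pi'\text{ iff }A\ne B.\tag{6}$$
If $\Pi'$ is ground, Lemma 12 gives the bound. ∎

### Proofs of Section Programs with Variables

An unsafe program can have infinitely many relevant instances, and infinite aggregates, even on a finite interpretation. The next lemma shows that it still extracts only a little information from a pair. A pair is *$m$-bounded* if all arguments of its atoms lie in $\{0,\dots,m\}$.

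**Lemma 13.** *For every finite program there is a constant $c$ with the following property. For each $m\ge2$, its rule instances can be divided into at most $m^c$ classes. Each class can be assigned at most $c$ ground aggregate terms, called its statistics, of size at most $m^c$ and with values in $\{0,\dots,m^c\}$. If two $m$-bounded pairs $\langle H,I\rangle$ and $\langle H',I'\rangle$ give the same values to the statistics of a class, then for every instance in that class:*

- *they give the same values to its aggregate terms;*
- *$H$ and $H'$ agree on the atoms that occur in it outside aggregates.*

*Proof.* Divide the ground terms into three *zones*: those below $0$, the *inner* terms $0,\dots,m$, and those above $m$. Terms in the first and last zones are *outer*. The class of an instance records its rule, the zone of each global variable, and the values of the inner global variables. There are $m^{O(1)}$ classes. Fix one.

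An atom with an outer argument is false in every $m$-bounded pair. Every other atom $A$ outside aggregates is the same in all instances of the class, and we use the statistic $\#\mathrm{count}\{1:A\}$ for it.

Now consider an aggregate term of the rule. A *pattern* $\pi$ selects one of its elements and a zone for each local variable of that element. Under $\pi$, each literal of the condition is of one of three kinds:

- it contains only inner terms;
- it is a comparison between outer terms, possibly negated;
- its truth value is fixed by the zones.

The satisfying assignments for $\pi$ therefore form a product of a set of inner assignments and a set of outer assignments. Split each resulting tuple into its inner and outer components. The tuples produced by $\pi$ then form a product $A_\pi\times O_\pi$. The finite set $A_\pi$ depends on the pair but not on the instance within the class. The possibly infinite set $O_\pi$ depends on the instance but not on the pair.

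The *shape* of a pattern is the length of its tuples together with the set of their inner positions. Tuples of different shapes are different. For a set $\Sigma$ of patterns of one shape, put $A_\Sigma=\bigcup_{\pi\in\Sigma}A_\pi$. The tuples of that shape form the disjoint union
$$\bigcup_o A_{\Sigma(o)}\times\{o\},$$
where $\Sigma(o)$ is the set of patterns $\pi$ of that shape with $o\in O_\pi$.

For each $\Sigma$ take three numbers: the cardinality of $A_\Sigma$, the sum of the first components of its members, and the number of its members with a non-zero first component. The last two are needed only when the first position of the shape is inner. For a fixed instance, these numbers determine the cardinality of the displayed union. They also determine how many of its tuples have non-zero weight and, if finitely many do, its total weight. Hence they determine the value of the aggregate.

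The number of sets $\Sigma$ is bounded independently of $m$. Each of the three numbers is the value of a ground `sum` term of size $m^{O(1)}$. This term has one suitably weighted tuple for each possible member of $A_\Sigma$, and one element for each pattern and inner assignment that can produce that member. These terms are the remaining statistics. ∎

**Proof of Theorem 5.** Suppose that a finite program $\Pi'$ is a uniform translation of $\Pi_1$ from dlv to cli. Then (5) holds for all large $n$. Apply Lemma 13 with $m=n^2$, and fix $K$ and $L$, so that $I$ is fixed.

Whether $\langle H_z,I\rangle$ cli-violates some instance in a given class depends only on the values of the statistics of that class. There are $n^{O(1)}$ classes and $n^{O(1)}$ vectors of values. By Lemma 11(a), the statistics are forms with $n^{O(1)}$ monomials in total. Thus (5) yields an $(n^{O(1)},O(1))$-cover, contradicting Lemma 10.

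Suppose next that a finite program $\Pi'$ is a uniform translation of $\Pi_2$ from cli to dlv. Then (6) holds for all even $n\ge2$. Apply Lemma 13 with $m=n$. For each $A$, choose an instance dlv-violated by $\langle H_A,I_A\rangle$. Label $A$ with the class of this instance and the values of its statistics at $\langle H_A,H_A\rangle$.

There are $n^{O(1)}$ labels, so for large $n$ two sets $A\ne B$ have the same label. The body of the instance chosen for $B$ is true in $H_B$ and its head is false in $H_B$. By Lemma 13, the same holds in $H_A$. The body is also true in $I_B$. So $\langle H_A,I_B\rangle$ violates this instance, contradicting (6).

Finally, suppose that rule (1) has a finite strong translation in one of the two directions. Adding the neutral rules of $\Pi_1$ or $\Pi_2$, as appropriate, gives a finite uniform translation of that program, which is impossible. ∎

**Proof of Theorem 6.** Split the condition of $E$ into its *linked part*, consisting of the literals that contain a linked variable, and the *rest*. The two parts have no variable in common. Let $T$ be the ground aggregate term of (2), and let $T'$ be the term obtained by keeping only the linked part. Let $\gamma(X)$ be the number of assignments to the variables of the rest that make it true in $X$. Then $T(X)=T'(X)$ if $\gamma(X)>0$, and $T(X)=0$ otherwise.

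*Upper bounds from dlv to cli.* Theorem 1 always gives $n^{O(\log n)}$ with width one. Suppose that every linked variable in a negated atom is counted. Then the negated atoms of the linked part are determined by the counted tuple. Hence $T'$ is a sum of polynomially many tests of polynomial size, and so is $\gamma$. The value of
$$T'+\big((n+1)^k+1\big)\gamma$$
determines that of $T$. Lemmas 8 and 7(a) give a strong translation of polynomial size and width at most one.

*Upper bounds from cli to dlv.* Since $T(H,I)\le T(H)$, Proposition 3 always gives $2^{n^{O(1)}}$ with width at most one. Suppose that no negated atom contains a linked variable, so that $T'$ is negation-free. If $N=0$, use the fact `h`. Otherwise use the neutral rules $\mathtt h\leftarrow C,\ T'\ge N$, where $C$ ranges over the ground instances of the rest. The body of (2) is cli-active iff one of these bodies is, so Lemma 7(a) applies.

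*Lower bound from dlv to cli.* Let $Y$ be a linked, non-counted variable of an atom $L^-$ that is negated in $E$. Let $L^+$ be a non-negated atom containing $Y$. Let $\Gamma$ be the connected component of $Y$, and let $\Gamma_0$ be its component after the counted variables are removed.

Put $m=\lfloor\sqrt n\rfloor-1$. Code the pairs $(i,j)$ with $1\le i\le m$ and $0\le j\le m$ by distinct numerals in $\{0,\dots,n\}$. Let the assignment $\eta_{ij}$ map $\Gamma_0$ to the code of $(i,j)$, the other variables of $\Gamma$ to $i$, and all remaining variables to $0$.

Define an interpretation $G$ as follows:

- for each non-negated atom $L$ of $E$, it contains all the atoms $L\eta_{ij}$;
- for each negated atom $L$, it contains all instances of $L$ over $0,\dots,n$ other than the atoms $L\eta_{ij}$.

Since no predicate is repeated, an assignment satisfies the condition of $E$ in $G$ iff it agrees on each literal with some $\eta_{ij}$. Connectedness of $\Gamma$ forces a common $i$ on $\Gamma$, and connectedness of $\Gamma_0$ forces a common $j$ on $\Gamma_0$. So the satisfying assignments are exactly the $\eta_{ij}$. The tuple produced by $\eta_{ij}$ depends only on $i$. It also determines $i$, because $\Gamma\setminus\Gamma_0$ contains a counted variable.

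Let $I=G\cup\{\mathtt h\}\cup\{L^-\eta_{ij}:j\ge1\}$. For $z\in Z_m$, obtain $H_z$ from $G$ by deleting all atoms $L^+\eta_{i0}$, deleting $L^+\eta_{ij}$ when $z_{ij}=0$, and adding $L^-\eta_{ij}$ when $z_{ij}=2$. Both $L^+$ and $L^-$ contain $Y$, so different positions control different atoms.

This is an encoding with $T(I)=m$ and $T(H_z)=f(z)$. Take $N$ from Lemma 10 for $Z_m$. By Lemma 7(b,c), the pair $\langle H_z,I\rangle$ cli-violates a rule of a strong translation of (2) iff $f(z)\ge N$. By Lemma 11, a translation of size $\sigma$ and width at most $w$ yields an $(O(\sigma),w+1)$-cover. Lemma 10 gives $\sigma\ge m^{\Omega(\log m)}=n^{\Omega(\log n)}$.

*Lower bound from cli to dlv.* Now let $Y$ be any linked variable of a negated atom $L^-$, and choose $L^+$ and $\Gamma$ as before. Put $m=2\lfloor n/2\rfloor$ and $N=m/2$. For $1\le i\le m$, let $\eta_i$ map $\Gamma$ to $i$ and all other variables to $0$. Define $G$ from these assignments as above. Its satisfying assignments are exactly the $\eta_i$, and they produce distinct tuples.

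For subsets $A,B$ of $\{1,\dots,m\}$ of cardinality $N$, put
$$H_A=G\setminus\{L^+\eta_i:i\notin A\},\qquad I_B=G\cup\{\mathtt h\}\cup\{L^-\eta_i:i\notin B\}.$$
Then $T(I_B)=N$ and $T(H_A,I_B)=|A\cap B|$. Thus $\langle H_A,I_B\rangle$ is a cli-model of (2) iff $A\ne B$. By Lemmas 7 and 12, every ground strong translation has at least $\binom m{m/2}=2^{\Omega(n)}$ rules. ∎
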